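# Global solution of non-convex-non-concave entropic mean-field min-max problems via randomized Best Response

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that entropy-regularized min-max problems over probability measures can be solved to global accuracy $\varepsilon$ in time polynomial in $1/\varepsilon$, for all fixed positive regularization parameters and without convexity or concavity of the payoff. Earlier guarantees required the entropy to dominate the non-convexity. When it does not, there may be no Nash equilibrium, and the optimal strategy need not be part of any fixed point of the Best Response operators. Our algorithm alternates fictitious play with a best response to a secant of the payoff, taken towards a random empirical measure. Its cost is $\varepsilon^{-O(\beta^2)}$, where $\beta$ is a ratio of curvature to regularization, and the dimension plays no further role. The order $\beta^2$ is optimal. With one more alternation (min-max-min), the cost becomes exponential in a power of $1/\varepsilon$. The results cover zero-sum Markov games with mean-field softmax policies.

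## 1 Introduction

This paper concerns the problem

$$\min_\nu\max_\mu F^\sigma(\nu,\mu),\qquad F^\sigma(\nu,\mu):=F(\nu,\mu)+\sigma_\nu \mathrm{KL}(\nu|\xi)-\sigma_\mu \mathrm{KL}(\mu|\rho).\tag{1}$$

Here $\nu,\mu$ are probability measures on Polish spaces $X,Y$, the reference measures $\xi,\rho$ are fixed, and $\sigma_\nu,\sigma_\mu>0$. The payoff $F$ is smooth in each variable, but need not be convex in $\nu$ or concave in $\mu$. Put $J(\nu):=\sup_\mu F^\sigma(\nu,\mu)$. We call $(\nu,\mu)$ an *$\varepsilon$-solution* of (1) if

$$J(\nu)\le\inf J+\varepsilon,\qquad F^\sigma(\nu,\mu)\ge J(\nu)-\varepsilon .$$

Problem (1) arises when two mean-field neural networks are trained against each other. For convex-concave $F$ it is solved by the Best Response flow [3], which extends entropic fictitious play [2], and by Langevin methods [4]. In reinforcement learning, however, the softmax parametrization destroys convexity [1, 5].

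The Best Response flow moves $(\nu,\mu)$ towards the Gibbs measures

$$\Psi[\nu,\mu]\propto e^{-D_\nu F(\nu,\mu)/\sigma_\nu}\,\xi,\qquad \bar\Psi[\nu,\mu]\propto e^{D_\mu F(\nu,\mu)/\sigma_\mu}\,\rho,$$

where $D$ denotes the flat derivative. Lascu and Majka [1] showed that $(\Psi,\bar\Psi)$ is a contraction for large $\sigma_\nu,\sigma_\mu$, with no convexity needed, and deduced exponential convergence of the flow. Their condition forces $\sigma_\nu>2\sup|D_\nu F|$. The density of every best response with respect to $\xi$ then lies between $1/e$ and $e$, so the network cannot move far from its reference measure. We ask what can be achieved for arbitrary $\sigma_\nu,\sigma_\mu>0$.

### 1.1 Min-max problems without equilibria

For weak regularization, a search among fixed points can miss the solution altogether. The Euclidean version of this phenomenon is discussed in [6].

**Example 1.1.** Let $\xi=\rho$ be the standard Gaussian on $\mathbb R^d$ and let $\sigma_\nu=\sigma_\mu=1$. With $u(x)=\tanh x_1$, $y=\int u\,d\nu$ and $z=\int u\,d\mu$, set

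$$F(\nu,\mu)=\tfrac L2(y-z)^2+ay .$$

Let $\Lambda(t)=\log\int e^{tu}d\xi$, assume $L\Lambda''(0)>1$, and take $a>0$ small.

Small exponential tilts of $\rho$ show that $V:=\sup_\mu\{Lz^2/2-\mathrm{KL}(\mu|\rho)\}$ is positive. Near-maximizers satisfy $Lz^2\ge V$, and by symmetry both signs of $z$ occur. Hence

$$J(\nu)\ge V+(\sqrt{LV}-a)|y|+\mathrm{KL}(\nu|\xi),\qquad J(\xi)=V,$$

so $\xi$ is the unique minimizer of $J$. A fixed point $(\xi,\mu)$ of $(\Psi,\bar\Psi)$ would satisfy $Lz=a$ and $z=\Lambda'(Lz)$. This gives $a=L\Lambda'(a)$, which is false for small $a>0$. A mixed Nash equilibrium (MNE), that is, a saddle point of $F^\sigma$, would be such a fixed point. So there is none.

One must therefore minimize $J$ itself. This functional is neither convex nor differentiable, and each of its values is a global non-concave maximum.

### 1.2 Our contribution

- **Worst-case optimization.** Theorem 2.3 treats the entropy-regularized supremum of an arbitrary family of smooth non-convex functionals. A randomized Best Response scheme finds a global $\varepsilon$-minimizer with probability at least $c\,\varepsilon^{24\beta^2}$.
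- **Min-max problems.** Theorem 3.2 solves (1) in polynomial time for all $\sigma_\nu,\sigma_\mu>0$, under weaker regularity assumptions than those of [1]. It also yields the duality gap, and an approximate MNE whenever an MNE exists.
- **Lower bounds.** Theorem 3.4 shows that the degree of the polynomial has the optimal order. Theorem 3.5 shows that no polynomial bound holds for min-max-min problems.
- **Markov games.** Proposition 3.6 verifies the assumptions for mean-field softmax policies. No realizability or exploration condition is needed.

These are complexity results for a method with restarts. We do not claim that the flow itself converges. The degree of the polynomial is large for weak regularization, as Theorem 3.4 shows it must be.

## 2 Assumptions and main results for worst-case optimization

### 2.1 Notation and assumptions

We write $\langle g,\nu\rangle=\nu(g)=\int g\,d\nu$ and $\operatorname{osc}g=\sup g-\inf g$. Fix a measurable weight $w:X\to[0,\infty)$ with $\xi(w^2)<\infty$. Let $\mathcal P_w(X)$ be the set of probability measures with $\nu(w)<\infty$. For a signed measure $\pi$, put $\|\pi\|=|\pi|(X)$ and $\|\pi\|_w=|\pi|(w)$. All functionals and derivatives are assumed jointly measurable.

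**Definition 2.1.** A functional $\varphi:\mathcal P_w(X)\to\mathbb R$ is *$(C,w)$-regular* if there are functions $D\varphi(\nu):X\to\mathbb R$ such that, for all $\nu,\nu'$,

$$\|D\varphi(\nu)\|_\infty\le C,\qquad \|D\varphi(\nu)-D\varphi(\nu')\|_\infty\le\|\nu-\nu'\|_w,$$

$$\varphi(\nu')-\varphi(\nu)=\langle S_\varphi(\nu,\nu'),\nu'-\nu\rangle,\qquad S_\varphi(\nu,\nu'):=\int_0^1D\varphi\big((1-s)\nu+s\nu'\big)\,ds.\tag{2}$$

We call $S_\varphi$ the *secant* of $\varphi$.

For a regularization parameter $\sigma>0$, define

$$\beta:=\max\Big\{1,\ \frac1\sigma\min\big(\|w\|_\infty,\ e^{C/\sigma}\xi(w^2)^{1/2}\big)\Big\}.\tag{3}$$

Dividing the objective by $\sigma$ leaves $\beta$ unchanged. In this section we therefore take $\sigma=1$ and write $B$ for $C$.

**Assumption 2.2.** The functional $\Phi=\sup_{\varphi\in\mathcal F}\varphi$ is finite, where $\mathcal F$ is any family of $(B,w)$-regular functionals.

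The aim is to minimize $J=\Phi+\mathrm{KL}(\cdot|\xi)$ over $\mathcal P_w(X)$.

A *field* is a bounded measurable function $f$ with $\operatorname{osc}f\le2B$. Let $\xi_f\propto e^{-f}\xi$, and let $\mathcal M$ be the set of all $\xi_f$ with $f$ a field. Each $\nu\in\mathcal M$ has density at most $e^{2B}$ with respect to $\xi$, so

$$\nu(w^2)\le\beta^2,\qquad \mathrm{KL}(\nu|\xi)\le2B .$$

We measure errors in the seminorm

$$|g|_*:=\inf_{c\in\mathbb R}\sup_{\nu\in\mathcal M}\|g-c\|_{L^2(\nu)}\le\|g\|_\infty .$$

### 2.2 The randomized Best Response scheme

Given $\varepsilon\in(0,\frac12]$, set

$$h=\frac1\beta,\quad \delta=\frac{\varepsilon}{24},\quad T=\Big\lceil\frac{16B^4}{\delta^2}\Big\rceil,\quad\gamma=T^{-1/2},\quad m=\Big\lceil\log_2\Big(1+\frac B\delta\Big)\Big\rceil,$$

$$r_j=(2B+1)\Big(1-\frac h2\Big)^j,\qquad k_j=\Big\lceil\frac{6\beta}{r_j}\Big\rceil,\qquad n=\min\Big\{j: r_j\le\frac{h\varepsilon}4\Big\}.$$

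The scheme makes two kinds of request.

- It asks for a *reply* to $\nu\in\mathcal M$ and receives some $\varphi\in\mathcal F$. The answer is *accurate* if $\varphi(\nu)\ge\Phi(\nu)-\delta$.
- It asks for a derivative or a secant and receives a field. The answer is *accurate* if its error in $|\cdot|_*$ is at most $\delta$.

Answers may be random and may depend on the past.

**Algorithm 1.** Set $f_0=0$. In round $j=0,\dots,n-1$, write $\Gamma_j[g]:=\xi_{(1-h)f_j+hg}$ and perform three steps.

1. *Fictitious play.* Set $a_1=f_j$. For $t=1,\dots,T$, let $\nu_t=\Gamma_j[a_t]$ and request a reply $\varphi_t$ to $\nu_t$. Request $g_t\approx D\varphi_t(\nu_t)$, set $a_{t+1}=(1-\gamma)a_t+\gamma g_t$, and record $(\nu_t,\varphi_t)$. Finally let $\bar\varphi=\frac1T\sum_t\varphi_t$.
2. *Sampling.* Draw $k_j$ independent particles from $\xi_{f_j}$, and let $\hat\nu$ be their empirical measure.
3. *Secant best response.* Set $b_0=0$. For $i=0,\dots,m-1$, request $b_{i+1}\approx S_{\bar\varphi}(\Gamma_j[b_i],\hat\nu)$. Set $f_{j+1}=(1-h)f_j+hb_m$.

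A run makes $O(\varepsilon^{-2}\log(1/\varepsilon))$ requests.

**Theorem 2.3 (Global minimization of a supremum).** *Let Assumption 2.2 hold. There is $c>0$, depending only on $B$ and $\beta$, such that with probability at least $c\,\varepsilon^{24\beta^2}$, Algorithm 1 either receives an inaccurate answer or records a measure $\nu$ with $J(\nu)\le\inf J+\varepsilon$.*

Thus, with accurate answers, polynomially many independent runs find a global $\varepsilon$-minimizer. The proof, given in Appendix A, rests on three observations.

First, $\Gamma_j$ is a Best Response map with regularization parameter $\beta$ and a moving reference measure. The contraction mechanism of [1] therefore applies within each round. Second, the smooth minorant $\bar\varphi$ can stand in for $\Phi$ during one round, and the exact identity (2) can stand in for convexity. Third, if the particles came from an unknown near-minimizer $\nu^*$, then $\mathrm{KL}(\nu^*|\xi_{f_j})$ would decay geometrically in expectation until the run succeeds. Drawing them from $\xi_{f_j}$ instead costs about $6\beta$ in relative entropy per round, and there are about $2\beta\log(1/\varepsilon)$ rounds.

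## 3 Assumptions and main results for min-max problems

### 3.1 Polynomial-time solution

**Assumption 3.1.** There are $C_F>0$ and weights $w$ on $X$ and $v$ on $Y$, with $\xi(w^2),\rho(v^2)<\infty$, such that $F:\mathcal P_w(X)\times\mathcal P_v(Y)\to\mathbb R$ is $(C_F,w)$-regular in $\nu$ for each $\mu$, and $(C_F,v)$-regular in $\mu$ for each $\nu$.

Let $\beta_\nu,\beta_\mu$ be the constants (3) of the two players.

Assumptions 3.1 and 3.2 of [1] imply ours, because $\mathcal W_1(\nu,\nu')\le\int|x|\,d|\nu-\nu'|$. The weights are then multiples of $|x|$, and $\beta_\nu,\beta_\mu$ involve the second moments of $\xi,\rho$. If the derivatives are $L$-Lipschitz for $\|\cdot\|$, as in Section 3.3, then $\beta_\nu=\max\{1,L/\sigma_\nu\}$ for every reference measure and every dimension.

An *operation* is one of the following: a sample from $\xi$, $\rho$ or the uniform law on $[0,1]$; an evaluation of $F$ at finitely supported measures; or an elementary real computation.

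**Theorem 3.2 (Global solution for all regularization parameters).** *Let Assumption 3.1 hold, and let $\sigma_\nu,\sigma_\mu>0$ and $\varepsilon\in(0,\frac12]$. There is a randomized algorithm that, with probability at least $1-\varepsilon$, returns an $\varepsilon$-solution of (1) and a number within $\varepsilon$ of $\inf J$. Its expected number of operations is at most*

$$A\,\varepsilon^{-K(\beta_\nu^2+\beta_\mu^2)},$$

*where $K$ is universal and $A$ depends only on $C_F,\sigma_\nu,\sigma_\mu,\beta_\nu,\beta_\mu$. The same bound holds for the number of atoms in each evaluation of $F$, and for the expected cost of an exact sample from either returned measure.*

The Nikaidô–Isoda error of a pair with finite entropies is

$$\mathrm{NI}(\nu,\mu)=\sup_{\mu'}F^\sigma(\nu,\mu')-\inf_{\nu'}F^\sigma(\nu',\mu).$$

Its infimum is the duality gap, which is zero if an MNE exists. Its two terms can be optimized separately. Applying Theorem 3.2 once for each order of play therefore gives the following.

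**Corollary 3.3 (Equilibria and the duality gap).** *At a cost of the same form, and with probability at least $1-2\varepsilon$, one can compute $\inf\mathrm{NI}$ to within $2\varepsilon$, together with a pair satisfying $\mathrm{NI}(\nu,\mu)\le\inf\mathrm{NI}+2\varepsilon$.*

### 3.2 Lower bounds

Here we allow stronger algorithms. A *query* at arbitrary measures returns $F$ and its flat derivatives as functions, and all other computation is free.

**Theorem 3.4 (The order of the exponent is optimal).** *Let $\beta\ge3$ and $\sigma_\nu=\sigma_\mu=1$. There are finite sets $X,Y$ with uniform reference measures, and $c>0$, such that the following holds for all small $\varepsilon$. Suppose a randomized algorithm makes at most $q$ queries and returns an $\varepsilon$-solution with probability at least $1/2$, for every $F$ satisfying Assumption 3.1 with $C_F=2\beta$ and $w=v\equiv\beta$. Then $q\ge c\,\varepsilon^{-\beta^2/16}$.*

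In Euclidean space of fixed dimension, nested grid search handles any fixed number of alternations at polynomial cost. In our setting, two levels are the limit. Consider

$$J_3(\nu)=\max_\mu\min_\omega\big\{F(\nu,\mu,\omega)+\mathrm{KL}(\nu|\xi)-\mathrm{KL}(\mu|\rho)+\mathrm{KL}(\omega|\rho)\big\}.$$

**Theorem 3.5 (Three levels are intractable).** *There is a universal $c>0$ such that, for all small $\varepsilon$, there are finite spaces with uniform reference measures on which the following holds. Suppose a randomized algorithm makes at most $q$ queries and returns an $\varepsilon$-minimizer of $J_3$ with probability at least $1/2$, for every $F$ that is $(2,2)$-regular in each variable. Then $q\ge2^{c\varepsilon^{-1/7}}$.*

Theorems 3.2, 3.4 and 3.5 are proved in Appendix B.

### 3.3 Two-player zero-sum Markov games

Consider a Markov game with Polish state and action spaces, any transition kernel and initial law, a bounded cost $\mathsf c$, and a discount factor $\lambda\in[0,1)$. Let $\eta$ be a probability measure on actions, and let $\mathsf f,\mathsf g$ be measurable activations bounded by $R$. As in [1, 5], the policies are

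$$\pi_\nu(da|s)\propto e^{\int\mathsf f(x,s,a)\nu(dx)}\eta(da),\qquad \zeta_\mu(db|s)\propto e^{\int\mathsf g(y,s,b)\mu(dy)}\eta(db).$$

For $\tau_1,\tau_2\ge0$, the payoff is

$$F(\nu,\mu)=\mathbb E\sum_{i\ge0}\lambda^i\Big(\mathsf c(s_i,a_i,b_i)+\tau_1\log\frac{d\pi_\nu}{d\eta}(a_i|s_i)-\tau_2\log\frac{d\zeta_\mu}{d\eta}(b_i|s_i)\Big).$$

**Proposition 3.6.** *With $M_0=\|\mathsf c\|_\infty+(\tau_1+\tau_2)(2R+1)$, Assumption 3.1 holds for*

$$C_F=\frac{2RM_0}{(1-\lambda)^2},\qquad w=v\equiv\frac{18R^2M_0}{(1-\lambda)^3}.$$

Theorem 3.2 therefore finds a policy that is globally $\varepsilon$-optimal for (1), using only evaluations of finite-width networks. If the second player has no influence, this covers the Markov decision processes of [1, 5] for every $\sigma>0$.

### 3.4 Comparison to earlier work

The closest work is [1]. The mirror-prox analysis of [7] also allows non-monotone problems over measures, provided the entropy outweighs the lack of monotonicity. For non-convex minimization, Lavigne [8] obtains rates for a measure of stationarity, and Leclerc and Monmarché [9] construct a sampler that visits the local minimizers. We know of no earlier polynomial guarantee for (1) at arbitrary regularization.

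On Euclidean cubes, even approximate stationary points of min-max problems are PPAD-hard to find [10] and need exponentially many queries [11]. Theorem 3.2 is compatible with these results because it relies on smoothness in weighted total variation and on a fixed entropic term.

Guessing a sample from the optimum is the basis of approximation schemes for dense problems [12]. Those schemes, and related ones for mean-field free energies [13], have cost exponential in a power of $1/\varepsilon$. Running times whose exponent counts outlying eigenvalues appear for Ising models in [14].

Several of our tools are standard: mirror descent and lower bounds by hidden bumps [15], proximal treatment of weak convexity [16], the discrete gradient (2) [17], replace-one stability [18], and weighted Pinsker inequalities [19]. The $O(1/k)$ bias of smooth functionals of empirical measures is also known [20]. The logarithmic entropy bound in Appendix A parallels redundancy bounds in universal coding [21].

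## A Proof of the main result in Section 2

We use three elementary lemmas from Appendix C.

*Proof of Theorem 2.3.* By Lemma C.3, we can fix $\nu^*\in\mathcal M$ with $J(\nu^*)\le\inf J+2\delta$. Put $\Delta_j=\mathrm{KL}(\nu^*|\xi_{f_j})$. Convex combinations of fields are fields, so all iterates lie in $\mathcal M$.

In Steps 1–3 we fix a round $j$ whose fictitious play step received only accurate answers. Write $\Gamma=\Gamma_j$, $J_j=\min_tJ(\nu_t)$ and

$$H(\nu)=h\,\mathrm{KL}(\nu|\xi)+(1-h)\,\mathrm{KL}(\nu|\xi_{f_j}).$$

For every field $g$ and every $\nu\in\mathcal M$,

$$\mathrm{KL}(\nu|\Gamma[g])=h\langle g,\nu-\Gamma[g]\rangle+H(\nu)-H(\Gamma[g]).\tag{4}$$

Indeed, both sides equal $\mathrm{KL}(\nu|\xi)+\nu((1-h)f_j+hg)$ up to constants independent of $\nu$, and both vanish at $\nu=\Gamma[g]$.

*Step 1: A lower bound for the averaged reply.* We claim that

$$h\bar\varphi(\Gamma[g])+H(\Gamma[g])\ge h(J_j-4\delta)\qquad\text{for every field }g.\tag{5}$$

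Let $\nu=\Gamma[g]$. Up to a constant, $\log(d\nu_t/d\nu_{t+1})$ equals $\gamma h(g_t-a_t)$. Hence

$$\mathrm{KL}(\nu|\nu_{t+1})-\mathrm{KL}(\nu|\nu_t)=\gamma h\langle g_t-a_t,\nu-\nu_t\rangle+\mathrm{KL}(\nu_t|\nu_{t+1}).$$

The last term is at most $2\gamma^2h^2B^2$ by Lemma C.1(b). By (4),

$$h\langle a_t,\nu-\nu_t\rangle=\mathrm{KL}(\nu|\nu_t)-H(\nu)+H(\nu_t).$$

Lemma C.1(c), the accuracy of $g_t$ and $h\beta=1$ give

$$h\langle g_t,\nu-\nu_t\rangle\le h\varphi_t(\nu)-h\varphi_t(\nu_t)+\mathrm{KL}(\nu|\nu_t)+2h\delta .$$

The accuracy of $\varphi_t$ gives $h\varphi_t(\nu_t)+H(\nu_t)\ge h(J_j-\delta)$. Combining these bounds,

$$\mathrm{KL}(\nu|\nu_{t+1})-\mathrm{KL}(\nu|\nu_t)\le\gamma\big[h\varphi_t(\nu)+H(\nu)-hJ_j+3h\delta\big]+2\gamma^2h^2B^2 .$$

Sum over $t$, and use $\mathrm{KL}(\nu|\nu_1)\le2h^2B^2$ from Lemma C.1(b). Since $\gamma^2T=1$,

$$h\bar\varphi(\nu)+H(\nu)\ge hJ_j-3h\delta-4h^2B^2/\sqrt T .$$

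The choice of $T$ proves (5).

*Step 2: The secant fixed point.* For fields $g,g'$ and $\hat\nu,\hat\nu'\in\mathcal P_w(X)$, regularity and Lemma C.1(a) yield

$$\begin{aligned}\big\|S_{\bar\varphi}(\Gamma[g],\hat\nu)-S_{\bar\varphi}(\Gamma[g'],\hat\nu')\big\|_\infty&\le\tfrac12\|\Gamma[g]-\Gamma[g']\|_w+\tfrac12\|\hat\nu-\hat\nu'\|_w\\&\le\tfrac12|g-g'|_*+\tfrac12\|\hat\nu-\hat\nu'\|_w .\end{aligned}\tag{6}$$

So $g\mapsto S_{\bar\varphi}(\Gamma[g],\hat\nu)$ is a contraction of $\{\|g\|_\infty\le B\}$ in the supremum norm. By (6), its fixed point $G=G_{\hat\nu}$ satisfies

$$\|G_{\hat\nu}-G_{\hat\nu'}\|_\infty\le\|\hat\nu-\hat\nu'\|_w .\tag{7}$$

Define $Z_j:=\mathrm{KL}(\nu^*|\Gamma[G])+6h\delta\ge0$.

Suppose the secant answers are accurate. Then (6) gives $|b_{i+1}-G|_*\le\delta+\frac12|b_i-G|_*$, so $|b_m-G|_*\le2\delta+2^{-m}B\le3\delta$. By Lemma C.1(a),

$$\Delta_{j+1}\le Z_j .\tag{8}$$

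*Step 3: Progress when the particles come from $\nu^*$.* Write $\nu'=\Gamma[G]$. Since $G=S_{\bar\varphi}(\nu',\hat\nu)$, identity (2) gives $\langle G,\hat\nu-\nu'\rangle=\bar\varphi(\hat\nu)-\bar\varphi(\nu')$. By (4) and (5),

$$\begin{aligned}\mathrm{KL}(\nu^*|\nu')&=h\langle G,\nu^*-\hat\nu\rangle+h\bar\varphi(\hat\nu)+H(\nu^*)-\big[h\bar\varphi(\nu')+H(\nu')\big]\\&\le h\langle G,\nu^*-\hat\nu\rangle+h\bar\varphi(\hat\nu)+H(\nu^*)-h(J_j-4\delta).\end{aligned}$$

Let $\mathbb E^*$ denote expectation over $k_j$ independent particles with law $\nu^*$, with the past held fixed. Note that $\bar\varphi$ is determined before the particles are drawn. Lemma C.2, inequality (7) and $\bar\varphi\le\Phi$ give

$$\mathbb E^*\langle G,\nu^*-\hat\nu\rangle\le\frac{2\beta}{k_j},\qquad \mathbb E^*\bar\varphi(\hat\nu)\le\Phi(\nu^*)+\frac\beta{k_j}.$$

Since $h\Phi(\nu^*)+H(\nu^*)=hJ(\nu^*)+(1-h)\Delta_j$, we obtain

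$$\mathbb E^*Z_j\le(1-h)\Delta_j+h\Big(J(\nu^*)-J_j+\frac{3\beta}{k_j}+10\delta\Big).$$

If $J_j>\inf J+\varepsilon$, then the choices of $\nu^*$, $\delta$ and $k_j$ imply

$$\mathbb E^*Z_j\le(1-h)\Delta_j+\frac{hr_j}2-\frac{h\varepsilon}2 .\tag{9}$$

*Step 4: Change of measure.* Let $\Omega_j$ be the event that, up to the end of the fictitious play step of round $j$, all answers were accurate and no $\varepsilon$-minimizer was recorded. These events decrease, and $\Omega_j$ is determined before the particles of round $j$ are drawn.

Let $P$ be the law of the run. Let $Q$ be the law of a modified run in which, on $\Omega_j$, the particles of round $j$ are drawn from $\nu^*$. All other conditional distributions are unchanged.

Put $d_j=\mathbb E_Q[\Delta_j1_{\Omega_j}]$ and $e_j=\mathbb E_Q[Z_j1_{\Omega_j}]$. By (8), $d_{j+1}\le e_j$ for $j<n-1$. By (9),

$$0\le e_j\le(1-h)d_j+\frac{hr_j}2-\frac{h\varepsilon}2Q(\Omega_j).$$

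As $d_0\le2B\le r_0$, induction gives $d_j\le r_j$ for all $j<n$. Taking $j=n-1$ then gives $\frac{h\varepsilon}2Q(\Omega_{n-1})\le r_n\le\frac{h\varepsilon}4$. The complement $\Sigma$ of $\Omega_{n-1}$ therefore satisfies $Q(\Sigma)\ge\frac12$.

By the chain rule for relative entropy,

$$\mathrm{KL}(Q|P)=\sum_{j<n}k_jd_j\le\sum_{j<n}(6\beta+r_j)\le6\beta n+2\beta r_0 .$$

Since $n\le1+2\beta\log(4\beta r_0/\varepsilon)$, this is at most $12\beta^2\log(1/\varepsilon)+A_0$, where $A_0$ depends only on $B$ and $\beta$. The data processing inequality gives

$$Q(\Sigma)\log\frac1{P(\Sigma)}\le\mathrm{KL}(Q|P)+\log2 .$$

Hence $P(\Sigma)\ge\frac14e^{-2A_0}\varepsilon^{24\beta^2}$. ∎

## B Proofs of the main results in Section 3

### B.1 Proof of Theorem 3.2

The letter $A$ denotes varying constants with the dependence stated in the theorem. Let $\mathcal M_X,\mathcal M_Y$ be the sets $\mathcal M$ of the two players, each defined after dividing by that player's regularization parameter.

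*Step 1: Derivatives and secants from values of $F$.* We treat the first player, normalized so that $\sigma_\nu=1$. The second player is symmetric.

Let $\nu\in\mathcal M_X$ and $\mu\in\mathcal M_Y$. Let $\hat\nu$ be finitely supported, let $s\in[0,1]$, and put $\pi=(1-s)\nu+s\hat\nu$. Take empirical measures $\nu^N,\mu^N$ of $N$ fresh samples each. With $\pi^N=(1-s)\nu^N+s\hat\nu$ and $\theta=N^{-1/4}$, define

$$g(x)=\theta^{-1}\big[F\big((1-\theta)\pi^N+\theta\delta_x,\mu^N\big)-F(\pi^N,\mu^N)\big].\tag{10}$$

Since $F$ is $B$-Lipschitz in $\nu$ for $\|\cdot\|$, the function $g$ is always a field and $\|g\|_\infty\le2B$.

Fix $x$. Each of the two values of $F$ in (10) is a regular functional of $\nu^N$, and also of $\mu^N$. Apply Lemma C.2 to one variable after the other. It shows that replacing $(\pi^N,\mu^N)$ by $(\pi,\mu)$ changes each value by at most $AN^{-1/2}$ in $L^2(\mathbb P)$. Together with the Taylor bound of Lemma C.1(c), this gives

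$$\big\|g(x)-D_\nu F(\pi,\mu)(x)+\langle D_\nu F(\pi,\mu),\pi\rangle\big\|_{L^2(\mathbb P)}\le\frac A{\theta\sqrt N}+\theta\big(w(x)+\pi(w)\big).$$

Square this and integrate against $\xi(dx)$. Since $|u|_*\le e^B\|u-c\|_{L^2(\xi)}$ for every constant $c$, we get

$$\mathbb E\,|g-D_\nu F(\pi,\mu)|_*\le A\big(1+\hat\nu(w)\big)N^{-1/4}.$$

The replies used below have the form $F(\cdot,\mu)+\text{const}$. We answer a derivative request by (10) with $s=0$, in which case the term $\hat\nu(w)$ is absent. We answer a secant request by averaging (10) over the $T$ replies and over $s\in\{1/N,\dots,1\}$. The quadrature error is at most $(\nu(w)+\hat\nu(w))/N$. In Algorithm 1 we have $\mathbb E\hat\nu(w)\le\beta$, so each answer has expected error at most $AN^{-1/4}$.

Every field $f$ built by the algorithm then satisfies $\|f\|_\infty\le2B$. We can therefore sample $\xi_f$ exactly by rejection from $\xi$, with at most $e^{4B}$ trials on average. Moreover,

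$$\mathrm{KL}(\xi_f|\xi)=-\frac{\xi(fe^{-f})}{\xi(e^{-f})}-\log\xi(e^{-f})$$

can be estimated from $N$ samples of $\xi$. Together with $F(\nu^N,\mu^N)$, this gives an estimate of $F^\sigma(\nu,\mu)$ with expected error at most $AN^{-1/2}$.

We refer to derivative requests, secant requests and value estimates as *numerical calls*.

*Step 2: Nesting the scheme.* Return to the original units and put

$$\varepsilon_1=\min\Big\{\frac12,\frac{\varepsilon}{4\sigma_\nu}\Big\},\qquad\kappa=\frac{\sigma_\nu\varepsilon_1}{24},\qquad\varepsilon_2=\min\Big\{\frac12,\frac{\kappa}{3\sigma_\mu}\Big\}.$$

A value estimate counts as accurate if its error is at most $\kappa/3$.

Perform $R_1$ independent *outer* runs of Algorithm 1, with accuracy $\varepsilon_1$, for the family

$$\mathcal F=\big\{\sigma_\nu^{-1}\big(F(\cdot,\mu)-\sigma_\mu\mathrm{KL}(\mu|\rho)\big):\ \mu\in\mathcal P_v(Y),\ \mathrm{KL}(\mu|\rho)<\infty\big\}.$$

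Its supremum is finite because $F$ is bounded. The objective of these runs is $J/\sigma_\nu$.

To reply to $\nu$, perform $R_2$ independent *inner* runs on $Y$, with accuracy $\varepsilon_2$, for the one-element family $\{-F(\nu,\cdot)/\sigma_\mu\}$. Among the measures they record, choose the $\mu$ with the largest estimate of $F^\sigma(\nu,\mu)$.

Among all pairs $(\nu,\mu)$ recorded by the outer runs, return the one with the smallest estimate $\hat v$ of $F^\sigma$, together with $\hat v$.

*Step 3: Correctness.* Call a run *unlucky* if the event in Theorem 2.3 fails. Suppose that

1. all numerical calls are accurate;
2. for each reply, some inner run is not unlucky;
3. some outer run is not unlucky.

By (1) and (2) in this list, each batch of inner runs records a $\kappa/3$-maximizer of $F^\sigma(\nu,\cdot)$. The chosen $\mu$ then satisfies $F^\sigma(\nu,\mu)\ge J(\nu)-\kappa$, so all replies are accurate. By the third condition, some recorded $\nu'$ has $J(\nu')\le\inf J+\varepsilon/4$. Hence $\hat v\le\inf J+\varepsilon/2$. The returned pair satisfies

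$$\inf J\le J(\nu)\le F^\sigma(\nu,\mu)+\varepsilon/4\le\hat v+\varepsilon/2\le\inf J+\varepsilon ,$$

as required.

*Step 4: Failure probability and cost.* Let $p_1,p_2$ be the lower bounds of Theorem 2.3 for outer and inner runs. Take $R_1=\lceil p_1^{-1}\log(3/\varepsilon)\rceil$, and let $M_1$ be the resulting number of outer replies. Take $R_2=\lceil p_2^{-1}\log(3M_1/\varepsilon)\rceil$. The second and third conditions then each fail with probability at most $\varepsilon/3$.

The number $M$ of numerical calls is deterministic, does not depend on $N$, and satisfies

$$M\le A\,\varepsilon^{-24(\beta_\nu^2+\beta_\mu^2)-5}.$$

Every tolerance is at least $\varepsilon/A$. By Step 1, Markov's inequality and a union bound, the first condition fails with probability at most $AMN^{-1/4}/\varepsilon$. This is at most $\varepsilon/3$ for $N=\lceil(3AM/\varepsilon^2)^4\rceil$.

Finally, we store the samples that define each function (10). Evaluating such a function at a new point then takes two evaluations of $F$ and involves no recursion. Every field is a convex combination of zero and at most $nTN+T$ stored functions, with $n,T$ the parameters of its run. The measures involved have at most $N+A/\varepsilon$ atoms. The expected total cost is thus at most $A$ times a polynomial of universal degree in $M$, $N$ and $1/\varepsilon$. Since $\beta_\nu,\beta_\mu\ge1$, this has the stated form. ∎

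### B.2 Proofs of the lower bounds

Fix a smooth $\psi_0:\mathbb R\to[0,1]$ with $\psi_0(0)=1$ and $\psi_0=0$ on $[1,\infty)$. Put $\psi(z)=\psi_0(|z|^2)$. Its gradient and Hessian are bounded, in Euclidean and operator norm, independently of the dimension.

**Lemma B.1.** *Let $U_1,\dots,U_M$ be disjoint sets of measures $\nu$. Suppose that for each $a$, the payoff $F_a$ and its derivatives agree with those of $F_0$ whenever $\nu\notin U_a$, and that every correct output for $F_a$ has $\nu\in U_a$. If an algorithm makes at most $q$ queries and is correct with probability at least $1/2$ on each $F_a$, then $q\ge M/2-1$.*

*Proof.* Fix the random seed and run the algorithm on $F_0$. Its queries and output meet at most $q+1$ of the sets. For every other $a$, the run on $F_a$ is identical and fails. Average over $a$ and the seed. ∎

*Proof of Theorem 3.4.* Our payoffs depend on $\nu$ only. Let $n$ be the largest power of two with $n<\beta^2$, so that $n\ge\max\{8,\beta^2/2\}$. Let $X=\{1,\dots,n\}$ and $z=\nu-\xi\in\mathbb R^n$. Then

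$$\mathrm{KL}(\nu|\xi)=I(z):=\sum_i\big[(\tfrac1n+z_i)\log(1+nz_i)-z_i\big].$$

The function $I$ is smooth near $0\in\mathbb R^n$, with $I(0)=0$, $\nabla I(0)=0$ and $\nabla^2I(0)=n\,\mathrm{Id}$.

Let $\mathsf H$ be Sylvester's Hadamard matrix of order $n$. It is symmetric, has entries $\pm1$ and trace zero, and satisfies $\mathsf H^2=n\,\mathrm{Id}$. Hence

$$W(z)=\tfrac12z^\top(n\,\mathrm{Id}-\sqrt n\,\mathsf H)z$$

is nonnegative, and it vanishes on a subspace $E\subset\{\sum_iz_i=0\}$ of dimension at least $n/2-1$.

The difference $R=W-I$ and its gradient vanish at $0$, and $\nabla^2R(0)=-\sqrt n\,\mathsf H$. Put $\theta=(\beta-\sqrt n)/3$. Choose $r_0<1/n$ so that the entries of $\nabla^2R$ are bounded by $\sqrt n+\theta$ on $\{|z|\le r_0\}$.

Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $\ell\ge1$, set $\chi(z)=\chi_0(\ell^{-1}\log(r_0/|z|))$, with $\chi(0)=1$. On $\{|z|\le r_0\}$, with constants independent of $\ell$,

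$$|\nabla\chi|=O\Big(\frac1{\ell|z|}\Big),\quad|\nabla^2\chi|=O\Big(\frac1{\ell|z|^2}\Big),\quad|R|=O(|z|^2),\quad|\nabla R|=O(|z|).$$

For large $\ell$, the Hessian of $F_0:=\chi R$ therefore has entries bounded by $\sqrt n+2\theta$. Moreover, $F_0+I=\chi W+(1-\chi)I$ is nonnegative, and it vanishes on the ball $\{z\in E:|z|\le r_0e^{-\ell}\}$.

Let $r=K'\sqrt\varepsilon$, where $K'$ is so large that the Hessian of $2\varepsilon\psi(\cdot/r)$ has entries bounded by $\theta$. The ball contains points $z_1,\dots,z_M$ at mutual distances at least $2r$, with $M\ge c\,\varepsilon^{-\dim E/2}$. Define

$$F_a(z)=F_0(z)-2\varepsilon\psi\big((z-z_a)/r\big).$$

The flat derivative $i\mapsto\partial_iF_a$ is $\beta$-Lipschitz from $\|\cdot\|$ to $\|\cdot\|_\infty$. For small $\varepsilon$ it vanishes at Dirac masses, so it is bounded by $2\beta$.

The minimum of $F_a+I$ is at most $-2\varepsilon$. Every $\varepsilon$-minimizer thus has a negative value and lies in $U_a=\{|z-z_a|<r\}$. Lemma B.1 applies, and $\dim E/2\ge\beta^2/8-1/2\ge\beta^2/16$. ∎

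*Proof of Theorem 3.5.* Let $\nu$ be a measure on $\{\pm1\}^m$ with mean $u\in\mathbb R^m$. Let $\mu,\omega$ be measures on $\{\pm1\}$ with means $y,z$. Then $\mathrm{KL}(\mu|\rho)=I(y)$ and $\mathrm{KL}(\omega|\rho)=I(z)$, where now $I(0)=I'(0)=0$ and $I''(t)=1/(1-t^2)$.

Define $\Theta$ by $\Theta(0)=\Theta'(0)=0$ and $\Theta''=\min\{I'',4/3\}$. Then $\Theta\le I$, with equality on $[-\frac12,\frac12]$. Choose smooth functions $b_1,\dots,b_m\ge0$ with maximum $1$, disjoint supports in $[-\frac12,\frac12]$, $|b_i'|=O(m)$ and $|b_i''|=O(m^2)$.

Put $\kappa=c_1/m^2$ and $r=\kappa/(2m)$. For $s\in\{\pm1\}^m$, set

$$F_0=\Theta(y)-\Theta(z)+\kappa\sum_ib_i(y)\,(r-u_i\sin\pi z),\qquad F_s=F_0-2\varepsilon\psi\Big(\frac{u-rs}r\Big).$$

For a small universal $c_1$, the first and second derivatives in $y$, and those in $z$, are bounded by $2$. This gives regularity in $\mu$ and in $\omega$.

The flat derivative in $\nu$ is $x\mapsto x\cdot\nabla_uF_s$. We have $|x|=\sqrt m$ and $|u-u'|\le\sqrt m\,\|\nu-\nu'\|$. So this derivative is bounded by $\kappa+O(\varepsilon\sqrt m/r)$ and has Lipschitz constant $O(m\varepsilon/r^2)=O(m^7\varepsilon)$. Hence $F_s$ is $(2,2)$-regular in each variable for $m=\lfloor c_2\varepsilon^{-1/7}\rfloor$, with a small universal $c_2$.

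We compute $J_3$ for $F_0$. At most one $b_i(y)$ is nonzero, and $\sin\pi z$ covers $[-1,1]$ on $[-\frac12,\frac12]$. Minimizing over $z$ and then maximizing over $y$ gives

$$J_3(\nu)=\mathrm{KL}(\nu|\xi)+\kappa\max_i\,(r-|u_i|)_+ .$$

Let $t=\min\{r,\min_i|u_i|\}$. Since $\xi$ is a product measure, $\mathrm{KL}(\nu|\xi)\ge\sum_iI(u_i)\ge mI(t)$. Also $mI'\le2mr=\kappa$ on $[0,r]$. Therefore

$$J_3(\nu)\ge mI(t)+\kappa(r-t)\ge mI(r),$$

with equality for each of the $2^m$ product measures with mean $rs$.

For $F_s$, the minimum is at most $mI(r)-2\varepsilon$. Every $\varepsilon$-minimizer thus lies in $U_s=\{|u-rs|<r\}$. These sets are disjoint, so Lemma B.1 gives $q\ge2^{m-1}-1$. ∎

## C Auxiliary results for the Best Response scheme

We use the normalization of Section 2. Throughout, $\varphi$ is $(B,w)$-regular.

**Lemma C.1.** *Let $f,f'$ be fields, and let $\nu=\xi_f$ and $\nu'=\xi_{f'}$.*

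*(a) We have $\|\nu-\nu'\|_w\le\beta|f-f'|_*$. For every $\pi\in\mathcal M$, we have $|\mathrm{KL}(\pi|\nu)-\mathrm{KL}(\pi|\nu')|\le2|f-f'|_*$.*

*(b) We have $\mathrm{KL}(\nu|\nu')\le\frac18(\operatorname{osc}(f-f'))^2$.*

*(c) We have*

$$|\varphi(\nu')-\varphi(\nu)-\langle D\varphi(\nu),\nu'-\nu\rangle|\le\tfrac12\|\nu'-\nu\|_w\|\nu'-\nu\|\le\beta\,\mathrm{KL}(\nu'|\nu).$$

*The first inequality holds for all $\nu,\nu'\in\mathcal P_w(X)$.*

*Proof.* Let $u=f'-f$ and $\nu_s=\xi_{f+su}\in\mathcal M$. The $s$-derivative of the log-density of $\nu_s$ is $\nu_s(u)-u$. By Cauchy–Schwarz,

$$\|\nu-\nu'\|_w\le\int_0^1\nu_s\big(w\,|u-\nu_s(u)|\big)\,ds\le\beta|u|_* .$$

Also $\frac d{ds}\mathrm{KL}(\pi|\nu_s)=\langle u,\pi-\nu_s\rangle$, whose absolute value is at most $2|u|_*$. This proves (a).

Part (b) is Hoeffding's lemma applied to $\mathrm{KL}(\nu|\nu')=\nu(u)+\log\nu(e^{-u})$.

The first inequality in (c) follows from (2) and regularity. For the second, use the elementary inequality $(p-1)^2\le\frac23(p+2)(p\log p-p+1)$ with $p=d\nu'/d\nu$. Cauchy–Schwarz gives

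$$\|\nu'-\nu\|_w^2\le\tfrac23\big(\nu'(w^2)+2\nu(w^2)\big)\mathrm{KL}(\nu'|\nu)\le2\beta^2\,\mathrm{KL}(\nu'|\nu).$$

Likewise $\|\nu'-\nu\|^2\le2\,\mathrm{KL}(\nu'|\nu)$. ∎

**Lemma C.2.** *Let $\hat\nu$ be the empirical measure of independent $X_1,\dots,X_k$ with law $\nu\in\mathcal M$. Let $G_{\hat\nu}$ be uniformly bounded functions on $X$ such that $\|G_{\hat\nu}-G_{\hat\nu'}\|_\infty\le a\|\hat\nu-\hat\nu'\|_w$. Then*

$$|\mathbb E\langle G_{\hat\nu},\hat\nu-\nu\rangle|\le\frac{2a\beta}k .$$

*Moreover, $|\mathbb E\varphi(\hat\nu)-\varphi(\nu)|\le\beta/k$ and $\operatorname{Var}\varphi(\hat\nu)\le B^2/k$.*

*Proof.* Form $\hat\nu^i$ by replacing $X_i$ with an independent copy $X_i'$. Then $\mathbb E\langle G_{\hat\nu},\nu\rangle=\mathbb E\,G_{\hat\nu^i}(X_i)$. Hence

$$|\mathbb E\langle G_{\hat\nu},\hat\nu-\nu\rangle|\le\frac1k\sum_i\mathbb E\big|G_{\hat\nu}(X_i)-G_{\hat\nu^i}(X_i)\big|\le\frac ak\,\mathbb E\big[w(X_1)+w(X_1')\big]\le\frac{2a\beta}k .$$

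For the bias, take $G_{\hat\nu}=S_\varphi(\nu,\hat\nu)$, for which $a=\frac12$. Changing one particle changes $\varphi(\hat\nu)$ by at most $2B/k$, so the variance bound follows from the Efron–Stein inequality. ∎

**Lemma C.3.** *Under Assumption 2.2, $\inf_{\mathcal P_w(X)}J=\inf_{\mathcal M}J$.*

*Proof.* Let $\nu=p\,\xi$ have finite entropy, and put $p_a=\min\{\max\{p,a\},ae^{2B}\}$. By continuity, $\xi(p_a)=1$ for some $a\in[e^{-2B},1]$. Then $\nu_a=p_a\xi$ lies in $\mathcal M$.

We have $\log p_a=\log a+2B$ where $p>p_a$, and $\log p_a=\log a$ where $p<p_a$. Convexity of $p\log p$ therefore gives

$$\mathrm{KL}(\nu|\xi)-\mathrm{KL}(\nu_a|\xi)\ge\xi\big((p-p_a)\log p_a\big)=B\|\nu-\nu_a\| .$$

As a supremum of $B$-Lipschitz functionals, $\Phi$ is $B$-Lipschitz for $\|\cdot\|$. Hence $J(\nu_a)\le J(\nu)$. ∎

## D Auxiliary results for Markov games

*Proof of Proposition 3.6.* Fix $\mu$. For a bounded function $u(s,a)$, let $\pi^u(\cdot|s)\propto e^{u(s,\cdot)}\eta$, and let $V(u)$ be the payoff when the first player uses $\pi^u$. We differentiate at $\|u\|_\infty\le R$ in directions $p,q$ with $\|p\|_\infty,\|q\|_\infty\le1$.

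The first derivative of $\log(d\pi^u/d\eta)$ is $p-\pi^u(p)$, and the second is $-\operatorname{Cov}_{\pi^u}(p,q)$. They are bounded by $2$ and $1$. The log-likelihood of the trajectory up to time $i$ thus has first and second derivatives bounded by $2(i+1)$ and $i+1$.

The regularized stage cost is bounded by $M_1=\|\mathsf c\|_\infty+2R(\tau_1+\tau_2)$. Its first and second derivatives are bounded by $2\tau_1$ and $\tau_1$. Note that $M_1+\tau_1\le M_0$.

Differentiating under the expectation, the expected stage cost at time $i$ has first derivative at most $2(i+1)M_0$ in absolute value. Its second derivative is bounded by

$$M_1\big(4(i+1)^2+(i+1)\big)+\tau_1\big(8(i+1)+1\big)\le9(i+1)^2M_0 .$$

Summing against $\lambda^i$ gives

$$|\partial_pV|\le\frac{2M_0}{(1-\lambda)^2},\qquad|\partial_p\partial_qV|\le\frac{18M_0}{(1-\lambda)^3}.$$

Now $F(\nu,\mu)=V(u_\nu)$ with $u_\nu=\int\mathsf f(x,\cdot,\cdot)\,\nu(dx)$. So $D_\nu F(\nu,\mu)(x)=\partial_{\mathsf f(x,\cdot,\cdot)}V(u_\nu)$ is a flat derivative. Since $\|u_\nu-u_{\nu'}\|_\infty\le R\|\nu-\nu'\|$, the stated constants follow. The argument for $\mu$ is the same. ∎
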